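# The Competitive Ratio of Information-Directed Sampling in Linear Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-directed sampling (IDS) attains the minimax rate in the horizon, up to logarithms, in every linear partial monitoring game with finitely many actions. We determine how much can still be gained by a policy tailored to the game. In dimension $d$, and for horizons $n$ above a fixed power of $d$, the largest ratio between the worst-case regret of IDS and the minimax regret is $\Theta(d^2\log n\,\log\log_d n)$. The upper bound covers all compact action sets and convex parameter sets, with no observability condition and no game-dependent constant. A finite, locally observable game with scalar feedback attains it. We further show that no choice of information gain brings the ratio below order $d\log n$, and that two proposed refinements of IDS make it polynomial in $n$.

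## 1 Introduction

Partial monitoring (Rustichini, 1999) describes repeated decisions in which the learner's observations may differ from its rewards. In the linear model, both are linear functions of an unknown parameter. An informative action can be expensive, and a profitable action can reveal nothing, so the learner has to decide how much regret an observation is worth.

Information-directed sampling (IDS; Russo and Van Roy, 2014) makes this decision by minimizing a ratio of squared regret to information. Kirschner, Lattimore and Krause (2023) prove that a frequentist version has the optimal exponent of $n$ in every finite-action game, also under convex parameter constraints. Their bounds contain an alignment constant, the dimension and logarithmic factors, none of which is matched by their lower bounds. For continuous action sets they leave the optimal rate open.

We ask by what factor any policy can improve on their algorithm in a given game at a given horizon. The largest such factor over all $d$-dimensional games is the *competitive ratio* of IDS. Under Gaussian noise, and for $n$ above a fixed power of $d$, we show that it has order

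$$
d^2\,\log n\;\log\log_d n .
$$

In particular, IDS has the minimax exponent in every game with a compact action set, whatever that exponent may be.

Each factor has a separate cause. The radius of the confidence set costs $d\log n$. Collecting information about irrelevant coordinates costs another $d$. The iterated logarithm arises because IDS pays at every scale of uncertainty, while a minimax policy can skip scales.

The proof has three ingredients. The first is a lower bound for all policies, obtained from the optimality condition that IDS satisfies in a single round. It gains a logarithm over a comparison of two parameters. The second limits the information that IDS collects once information has become expensive. The third is a game in which both estimates are tight. We then examine other gap estimates and information gains. Earlier work is discussed in Section 6.

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines. Logarithms are natural unless a base is shown, and $\log_+=\max(\log,0)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_V^2=v^\top Vv$. A function of actions is extended to distributions by taking expectations. Throughout, $d\ge2$ and $n\ge3$.

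## 2 Linear Partial Monitoring

A game consists of an action set $\mathcal A$, reward features $\phi_a\in\mathbb R^d$, observation maps $M_a\in\mathbb R^{m\times d}$ and a parameter set $\Theta\subset\mathbb R^d$. In round $t$ the learner plays $a_t$ and sees $y_t=M_{a_t}\theta^*+\epsilon_t$, where only $\theta^*\in\Theta$ is unknown. Gaps and regret are

$$
\Delta(a|\theta)=\max_{b\in\mathcal A}\langle\phi_b-\phi_a,\theta\rangle,\qquad
\mathfrak R_n(\pi,\theta)=\mathbb E_\theta\sum_{t=1}^n\Delta(a_t|\theta).
$$

The worst-case regret of a policy is $\mathfrak R_n(\pi)=\sup_{\theta\in\Theta}\mathfrak R_n(\pi,\theta)$, and the minimax regret is $\mathfrak R_n^*=\inf_\pi\mathfrak R_n(\pi)$.

**Assumption 1 (Boundedness and Noise).** *The set $\mathcal A$ is a compact metric space and $a\mapsto(\phi_a,M_a)$ is continuous. The maps $M_a$ are not all zero and satisfy $\|M_a\|\le1$. The set $\Theta$ is compact, convex and within distance one of a known $\theta_0\in\Theta$. The noise vectors are independent standard Gaussians.*

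We do not normalize the rewards, since rescaling them changes neither IDS nor a ratio of regrets. For nonempty compact $\mathcal E\subset\Theta$, let

$$
\Delta(a|\mathcal E)=\max_{\theta\in\mathcal E}\Delta(a|\theta),\qquad
\delta(\mathcal E)=\min_{a\in\mathcal A}\Delta(a|\mathcal E).
$$

**Lemma 1.** *(a) $\delta(\Theta)\le(d+1)\mathfrak R_n^*$.*

*(b) Let $\mathcal E,\mathcal E'\subset\Theta$ be compact, $\theta\in\mathcal E$ and $\kappa\ge1$. If $\theta+(\mathcal E-\theta)/\kappa\subset\mathcal E'$, then every action satisfies*

$$
\Delta(a|\mathcal E)\le\kappa\big(\Delta(a|\mathcal E')+\delta(\mathcal E)\big).
$$

*Proof.* (a) The first-round distribution of a policy $\pi$ has expected gap at most $\mathfrak R_n(\pi)$ at every parameter. By Carathéodory's theorem, its mean feature is a mixture of at most $d+1$ features. Gaps are nonnegative, so the action with the largest weight has gap at most $(d+1)\mathfrak R_n(\pi)$ everywhere.

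(b) Let $b$ attain $\delta(\mathcal E)$ and put $h=\langle\phi_b-\phi_a,\cdot\rangle$. Then $h\le\Delta(a|\mathcal E')$ on $\mathcal E'$ and $h(\theta)\ge-\delta(\mathcal E)$. For $\theta'\in\mathcal E$,

$$
h(\theta')=\kappa h\big(\theta+(\theta'-\theta)/\kappa\big)-(\kappa-1)h(\theta)
\le\kappa\Delta(a|\mathcal E')+(\kappa-1)\delta(\mathcal E).
$$

Now add $\Delta(b|\theta')\le\delta(\mathcal E)$. ∎

### 2.1 Example

The following game turns out to be extremal for IDS at horizon $n$.

**Example 1 (Prediction with Irrelevant Observations).** Let $d\ge3$, $k=d-2$ and $L=1+\log n$. The parameters are

$$
\theta=(1,x,z),\qquad x\in[0,\tfrac12],\quad z\in\mathbb R^k,\quad\|z\|\le\tfrac12,
$$

and $\theta_0=(1,0,0)$. An action $(u,i)$ consists of a prediction $u\in\{0,\frac1n,\dots,1\}$ and a type $i\in\{0,\dots,k\}$. Its reward is $2ux-u^2$. Hence its gap lies between $(u-x)^2-\frac1{4n^2}$ and $(u-x)^2$, and equals $u^2$ when $x=0$.

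Type $i\ge1$ observes $z_i$. Type $0$ observes $\sqrt{\omega(u)}\,x$, where

$$
\omega(u)=\frac{1+\log_+(nu^2)}{L}\in[1/L,1].
$$

The function $\omega$ is nondecreasing and $\omega(u)/u^2$ is nonincreasing. The game is locally observable, because every prediction can be combined with an observation of $x$.

## 3 Information-Directed Sampling

By IDS we mean Algorithm 2 of Kirschner et al. (2023), with regularizer, norm bound and noise level equal to one and with the identity as basis. In our examples, removing the known first coordinate from the basis gives the same algorithm. All results hold for every tie-breaking rule.

**Confidence Sets.** Let $\hat\theta_t$ minimize $\sum_{s<t}\|M_{a_s}\theta-y_s\|^2+\|\theta-\theta_0\|^2$ over $\Theta$, and define

$$
V_t=\mathbf 1_d+\sum_{s<t}M_{a_s}^\top M_{a_s},\qquad
\beta_{t,\zeta}^{1/2}=\sqrt{\log\det V_t+2\log(1/\zeta)}+1 .
$$

The algorithm uses $\beta_t=\beta_{t,1/t^2}$ and $\mathcal E_t=\{\theta\in\Theta:\|\theta-\hat\theta_t\|_{V_t}^2\le\beta_t\}$.

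**Lemma 2 (Abbasi-Yadkori et al., 2011; Kirschner et al., 2023, Lemma 3).** *For $\zeta\in(0,1)$, with probability at least $1-\zeta$, we have $\|\theta^*-\hat\theta_t\|_{V_t}^2\le\beta_{t,\zeta}$ for all $t$.*

**Sampling Rule.** The gap estimate and the information gain are

$$
\hat\Delta_t(a)=\Delta(a|\mathcal E_t),\qquad
I_t(a)=\tfrac12\log\det\big(\mathbf 1_m+M_aV_t^{-1}M_a^\top\big).
$$

IDS draws $a_t$ from a distribution $\mu_t$ that minimizes $\hat\Delta_t(\mu)^2/I_t(\mu)$, with $0/0=0$.

Set $\beta=7d\log n$. We have $\mathbf 1_d\preceq V_t\preceq t\mathbf 1_d$ and $I_t(a_t)=\frac12\log\det(V_t^{-1}V_{t+1})$. Together with $x\le2\log(1+x)$ on $[0,1]$, this gives, for $t\le n$,

$$
\beta_t\le\beta,\qquad\sum_{s=1}^nI_s(a_s)\le\beta,\qquad
\operatorname{tr}(V_t^{-1}M_a^\top M_a)\le4I_t(a).\tag{1}
$$

**The Price of Information.** Write $D_t=\hat\Delta_t(\mu_t)$ and $p_t=D_t/I_t(\mu_t)$, so that $D_t=p_tI_t(\mu_t)$. We call $p_t$ the *price*. The next lemma restates the optimality condition in Kirschner et al. (2023, Appendix A). It holds for any nonnegative information gain that is not identically zero.

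**Lemma 3.** *Every action satisfies*

$$
2\hat\Delta_t(a)\ge D_t+p_tI_t(a),\tag{2}
$$

*with equality $\mu_t$-almost surely. In particular, $\delta(\mathcal E_t)\le D_t\le2\delta(\mathcal E_t)$.*

*Proof.* The case $D_t=0$ is immediate. Otherwise $I_t(\mu_t)>0$. Moving mass from $\mu_t$ toward $a$ changes the logarithm of the objective at rate $2\hat\Delta_t(a)/D_t-1-I_t(a)/I_t(\mu_t)$. This rate is nonnegative, and its mean under $\mu_t$ is zero. ∎

## 4 Regret Bounds

Our main result is the following pair of matching bounds.

**Theorem 4 (Competitive Ratio).** *Let $\Gamma(d,n)=d^2\log(n)\log(2+\log_dn)$.*

*(a) In every game satisfying Assumption 1, $\ \mathfrak R_n(\mathrm{IDS})\le C\,\Gamma(d,n)\,\mathfrak R_n^*$.*

*(b) If $d\ge3$ and $n\ge d^{C}$, then in Example 1, $\ \mathfrak R_n(\mathrm{IDS})\ge c\,\Gamma(d,n)\,\mathfrak R_n^*>0$.*

Sections 4.1 and 4.2 prove part (a), and Section 4.3 proves part (b).

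### 4.1 A Lower Bound for All Policies

Inequality (2) says that no action buys information cheaply, when cost is measured by the largest gap over $\mathcal E_t$. A competing policy, however, pays only the gap at the true parameter. The two costs can be very different, especially near the boundary of $\mathcal E_t$. The next theorem shows that a lower bound follows nonetheless, with a leading constant that is independent of the dimension.

**Theorem 5.** *There are universal constants $C_0,c$ with the following property. Let $\mathcal E\subset\Theta$ be compact and convex, and let $q>0$ satisfy*

$$
\Delta(a|\mathcal E)\ge q\,\|M_a(\theta-\theta')\|^2\qquad\text{for all }a\in\mathcal A,\ \theta,\theta'\in\mathcal E.\tag{3}
$$

*If $R>\mathfrak R_n^*$ and $X:=n\delta(\mathcal E)/R\ge C_0d^2$, then $R\ge c\,q\log X$.*

The proof is self-bounding. By (3), the worst-case gaps of a policy's actions limit its information. Small regret with little information limits the curvature of the optimal reward. Small curvature in turn limits the worst-case gaps.

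*Proof.* Fix a policy with worst-case regret at most $R$. We take $C_0\ge256$, and no constant below depends on its final value.

Lemma 1(a) gives $X\le n(d+1)\le n\sqrt X$, so $n\ge\sqrt X$. Put $t_0=\lceil nX^{-1/4}\rceil\le2nX^{-1/4}$ and $\varepsilon=R/t_0$. Then

$$
\varepsilon\le\delta(\mathcal E)X^{-3/4},\qquad\sum_{t=t_0}^n\frac1t\ge\frac{\log X}8.\tag{4}
$$

*Step 1: Information along a chord.* Let $o$ be the centroid of $\mathcal E$ in its affine hull. By Minkowski's theorem on the centroid (see Bonnesen and Fenchel, 1934), $o-(\theta'-o)/d\in\mathcal E$ for every $\theta'\in\mathcal E$. Define the *depth*

$$
w(\theta)=\max\{w\in[0,1]:\theta\in wo+(1-w)\mathcal E\}.
$$

It is concave on $\mathcal E$, and $w(o)=1$. Let

$$
H=\sup_{\theta\in\mathcal E,\ t_0\le t\le n}\ \frac{w(\theta)}t\,\mathbb E_\theta\sum_{s\le t}\Delta(a_s|\mathcal E).
$$

Gaps are bounded, so $H<\infty$. Taking $\theta=o$ shows that $H\ge\delta(\mathcal E)>0$.

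Fix $\theta,\theta'\in\mathcal E$ with $w:=w(\theta)>0$. Write $\theta=wo+(1-w)e$ and $o=(\theta'+d\theta'')/(d+1)$, where $e,\theta''\in\mathcal E$. With $x_0=w/(2d+2)$,

$$
\theta=x_0\theta'+\Big[\tfrac w2o+dx_0\theta''+(1-w)e\Big]
=x_0\theta'+(1-x_0)\bar\theta
$$

for some $\bar\theta\in\mathcal E$ of depth at least $w/2$. The chord $\theta(x)=(1-x)\bar\theta+x\theta'$ passes through $\theta$ at $x_0$ and ends at $\theta'$. By concavity, $\theta(x)$ has depth at least $(1-x)w/2$.

Let $P_x^t$ be the law of the first $t$ rounds under $\theta(x)$, and set $F=H/(qw)$. The chain rule, (3) and the definition of $H$ give, for $x<1$,

$$
\mathrm{KL}(P_x^t,P_y^t)=\frac{(x-y)^2}2\,\mathbb E_{\theta(x)}\sum_{s\le t}\|M_{a_s}(\theta'-\bar\theta)\|^2
\le\frac{(x-y)^2}{1-x}\,F\max(t,t_0).\tag{5}
$$

*Step 2: Curvature along the chord.* The function $x\mapsto\max_a\langle\phi_a,\theta(x)\rangle$ is convex and Lipschitz. Let $\nu$ be its second derivative, a measure on $(0,1)$. For every action, $g_a(x)=\Delta(a|\theta(x))$ is nonnegative and has the same second derivative. Therefore

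$$
g_a(x-h)+g_a(x+h)\ge g_a(x-h)+g_a(x+h)-2g_a(x)=\int(h-|y-x|)_+\,\nu(dy).
$$

Let $\ell_t(x)=\mathbb E_{\theta(x)}g_{a_t}(x)$, so that $\sum_t\ell_t(x)\le R$. If $\mathrm{KL}(P^t_{x-h},P^t_{x+h})\le\frac12$, Pinsker's inequality shows that the two laws share at least half their mass. In that case

$$
\ell_t(x-h)+\ell_t(x+h)\ge\frac12\int(h-|y-x|)_+\,\nu(dy).\tag{6}
$$

Take $\rho\le\frac14$, and let $J$ be either $[\rho,2\rho]$ or $[1-2\rho,1-\rho]$. Let $J^+$ be $J$ extended by $\rho/2$ on each side. On $J^+$ we have $1-x\ge m_J$, where $m_J=\frac38$ in the first case and $m_J=\rho/2$ in the second. Define

$$
h_t^2=\min\Big\{\frac{\rho^2}{16},\ \frac{m_J}{8F\max(t,t_0)}\Big\}.
$$

By (5), inequality (6) applies with $h=h_t$ to every $x$ within distance $h_t$ of $J$. Integrating over these $x$ gives $h_t^2\nu(J)\le4\int_{J^+}\ell_t$. Since $J^+$ has length $2\rho$,

$$
\nu(J)\sum_{t=1}^nh_t^2\le8\rho R.
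$$

If $h_{t_0}=\rho/4$, the sum is at least $t_0\rho^2/16$. Otherwise it is at least $m_J\log X/(64F)$, by (4). Writing $\eta=FR/\log X$, we obtain

$$
\nu([\rho,2\rho])\le C\Big(\frac\varepsilon\rho+\rho\eta\Big),\qquad
\int_{[1-2\rho,1-\rho]}(1-y)\,\nu(dy)\le C(\varepsilon+\rho\eta).\tag{7}
$$

It remains to treat the end of the chord. Let $\rho_0$ be the largest power of two not exceeding $\min\{\frac14,\frac1{4Ft_0}\}$. By (5), inequality (6) applies with $x=1-\rho_0$ and $h=\rho_0$ for all $t\le t_0$. Summing over these rounds gives

$$
\int_{[1-\rho_0,1)}(1-y)\,\nu(dy)\le4\varepsilon.
$$

Now sum the first bound in (7) over powers of two in $(x_0/4,\frac14]$, and the second over powers of two in $[\rho_0,\frac14]$. The corresponding intervals cover $[x_0/2,1-\rho_0]$, so

$$
\int_{[x_0/2,1)}(1-y)\,\nu(dy)
\le C\Big(\frac\varepsilon{x_0}+\eta+\varepsilon\log(2+Ft_0)\Big)
\le C\Big(\frac{\varepsilon(d+\log X)}w+\eta\Big).\tag{8}
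$$

The last step uses $\log y\le\log\log X+y/\log X$ and $\varepsilon Ft_0=\eta\log X$.

*Step 3: Bounding $H$ by itself.* Convexity and $g_a\ge0$ bound the right derivative of $g_a$ at $x_0/2$ by $2g_a(x_0)/x_0$. Its right derivative at $x_0$ is larger by $\nu((x_0/2,x_0])$. Taylor's formula at $x_0$ therefore gives

$$
g_a(1)\le\frac{2g_a(x_0)}{x_0}+\int_{(x_0/2,1)}(1-y)\,\nu(dy).
$$

The bound (8) does not depend on $\theta'$. Maximizing over $\theta'$ yields, for every action,

$$
w(\theta)\,\Delta(a|\mathcal E)\le C\Big(d\,\Delta(a|\theta)+\varepsilon(d+\log X)+\frac{HR}{q\log X}\Big).
$$

Put $a=a_s$, take expectations under $\theta$, and average over $s\le t$ with $t\ge t_0$. The average of $\Delta(a_s|\theta)$ is at most $\varepsilon$. Taking the supremum over $\theta$ and $t$, and using (4), $\delta(\mathcal E)\le H$ and $d+\log X\le2\sqrt X$, we find

$$
H\le C\Big(X^{-1/4}+\frac R{q\log X}\Big)H.
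$$

Choose $C_0$ so that $CC_0^{-1/4}\le\frac12$, and divide by $H$. ∎

### 4.2 The Upper Bound for IDS

Fix $\theta^*$. Call round $t$ *good* if $t\ge2$ and $\|\theta^*-\hat\theta_t\|_{V_t}^2\le\beta_{t,e/t^2}$, and *bad* otherwise. This event is determined before $a_t$ is drawn. By Lemma 2, round $t$ is bad with probability at most $e/t^2$. The number $Z$ of bad rounds thus satisfies $\mathbb EZ\le5$. Since $\sqrt y-\sqrt{y-2}\ge1/\sqrt y$, a good round satisfies

$$
\|\theta^*-\hat\theta_t\|_{V_t}\le\beta_t^{1/2}-\beta^{-1/2}.\tag{9}
$$

The usual analysis bounds the total information gain by $O(d\log n)$, which is too large for our purpose. The next lemma shows that little information is collected after the price has become high. The reason is that an action's information grows quadratically with the size of the confidence set, while its estimated gap grows only linearly. A very informative action that is affordable later would therefore have been a bargain earlier.

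**Lemma 6.** *Let $p,D>0$ and $S=\sum_{t=1}^n\hat\Delta_t(a_t)$. Let $\mathcal T$ be the set of good rounds with $p_t\ge p$ and $D_t\le D$. Then*

$$
\mathbb E\sum_{t\in\mathcal T}I_t(\mu_t)\le Cd\log\Big(\beta+\beta\,\frac{\mathbb ES+nD}p\Big).
$$

*Proof.* Suppose that $\mathcal T$ is nonempty, and let $s$ be its first round. For $t\ge s$ define $v_t=\operatorname{tr}(V_s^{-1}V_t)$. Then $v_s=d$ and $V_t\preceq v_tV_s$.

Since $\theta^*\in\mathcal E_s$, every $\theta\in\mathcal E_s$ satisfies $\|\theta-\theta^*\|_{V_t}\le2\sqrt{\beta v_t}$. If $t$ is good, (9) and the convexity of $\Theta$ imply

$$
\theta^*+\frac{\mathcal E_s-\theta^*}{2\beta\sqrt{v_t}}\subset\mathcal E_t.
$$

We apply (1), then (2) in round $s$, and then Lemma 1(b):

$$
v_{t+1}-v_t\le4I_s(a_t)\le\frac{8\hat\Delta_s(a_t)}p
\le\frac{16\beta\sqrt{v_t}}p\big(\hat\Delta_t(a_t)+D\big).
$$

Hence a good round increases $\sqrt{v_t}$ by at most $8\beta(\hat\Delta_t(a_t)+D)/p$. A bad round at most doubles $v_t$, because $V_{t+1}\preceq2V_t$. Consequently

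$$
\sum_{t\in\mathcal T}I_t(a_t)\le\frac12\log\det(V_s^{-1}V_{n+1})
\le d\log\sqrt{v_{n+1}}
\le dZ+d\log\Big(\sqrt d+\frac{8\beta(S+nD)}p\Big).
$$

The final bound also holds when $\mathcal T$ is empty. Membership in $\mathcal T$ is determined before $a_t$ is drawn, so $I_t(a_t)$ may be replaced by $I_t(\mu_t)$ in expectation. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 4(a).* Fix $R>\mathfrak R_n^*$.

*Bad rounds.* Since $\beta_t\ge1$ and $V_t\preceq t\mathbf 1_d$, the set $\mathcal E_t$ contains $\hat\theta_t+(\Theta-\hat\theta_t)/(2\sqrt t)$. Lemmas 1 and 3 give

$$
\Delta(\mu_t|\theta^*)\le2\sqrt t\,\big(D_t+\delta(\Theta)\big)\le6(d+1)\sqrt t\,R.
$$

Multiplying by $e/t^2$ and summing shows that bad rounds contribute at most $CdR$ to the regret. A good round contributes at most $D_t$.

*Bounding the price.* For $\theta,\theta'\in\mathcal E_t$, (1) gives $\|M_a(\theta-\theta')\|^2\le16\beta I_t(a)$. By (2), condition (3) holds on $\mathcal E_t$ with $q=p_t/(32\beta)$. Define

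$$
X_t=\frac{nD_t}{2R},\qquad Y_0=C_0d\beta.
$$

Lemmas 1 and 3 show that $X_t\le n\delta(\mathcal E_t)/R\le n(d+1)$. Since $Y_0\ge C_0d^2$, Theorem 5 implies that in every round

$$
X_t\ge Y_0\quad\Longrightarrow\quad p_t\le\frac{C\beta R}{\log X_t}.\tag{10}
$$

In particular, $D_t\le2Y_0R/n+C\beta R\,I_t(\mu_t)$ always holds. Summing gives the preliminary bound $\mathbb ES\le C\beta^2R$.

*Summing over scales.* Good rounds with $X_t<Y_0$ contribute at most $2Y_0R$. Good rounds with $p_t<R$ contribute at most $\beta R$, by (1). Put $Y_j=Y_0^{2^j}$, and divide the remaining good rounds into groups

$$
\mathcal T_j=\{t\text{ good}:\ p_t\ge R,\ Y_j\le X_t<Y_j^2\},\qquad j\ge0.
$$

Use (10) and Lemma 6 with $p=R$ and $D=2RY_j^2/n$. As $\beta\le Y_j$,

$$
\mathbb E\sum_{t\in\mathcal T_j}D_t
\le\frac{C\beta R}{\log Y_j}\,\mathbb E\sum_{t\in\mathcal T_j}I_t(\mu_t)
\le Cd\beta R.
$$

Only indices with $Y_j\le n(d+1)$ can occur, and there are at most $1+\log_2(1+\log_dn)$ of them. Add the contributions and let $R$ decrease to $\mathfrak R_n^*$. ∎

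### 4.3 A Matching Game

We now consider Example 1 with $n\ge d^C$ for a sufficiently large $C$. Appendix A proves the following bound on its minimax regret.

**Lemma 7.** *In Example 1, $0<\mathfrak R_n^*\le CL$.*

To bound the regret of IDS from below, take $\theta^*=\theta_0$. Let $G$ be the event that $\theta^*\in\mathcal E_t$ for all $t$. Lemma 2 gives $\mathbb P(G)\ge1-\sum_{t\ge2}t^{-2}\ge\frac13$.

The matrix $V_t$ is diagonal. Denote its entries for $x,z_1,\dots,z_k$ by $V_t^0,V_t^1,\dots,V_t^k$. On $G$, the projection of $\mathcal E_t$ onto the $x$-axis is an interval $[0,r_t]$ with

$$
\min\Big\{\tfrac14,\ \frac{\beta_t}{V_t^0}\Big\}\le r_t^2\le\frac{4\beta}{V_t^0}.\tag{11}
$$

The lower bound follows by increasing the $x$-coordinate of $\hat\theta_t$. It implies $r_t\ge n^{-1/2}\ge100/n$. The next lemma shows that IDS must hedge against the far end of this interval.

**Lemma 8.** *On $G$, we have $\Delta(\mu_t|\theta^*)\ge r_t^2/16$ for all $t\le n$.*

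*Proof.* Write $r=r_t$. The prediction nearest to $r/2$ has estimated gap at most $(r+1/n)^2/4$. By Lemma 3,

$$
\mathbb E_{\mu_t}(r-u)^2\le D_t+\frac1{4n^2}\le\frac{(r+1/n)^2}2+\frac1{4n^2}\le\Big(\frac{3r}4\Big)^2.
$$

The triangle inequality in $L^2(\mu_t)$ gives $\mathbb E_{\mu_t}u^2\ge(r/4)^2$. ∎

*Proof of Theorem 4(b).* We work on $G$, where $D_t$ and $p_t$ are positive. Let $N_t=\min_{i\ge1}V_t^i$.

*IDS spreads its observations.* Actions with the same prediction have the same estimated gap. By the equality case of (2), IDS only plays a type with the largest information gain for the chosen prediction.

Thus type $i\ge1$ is played only when $V_t^i=N_t$, and it has been played at most $N_t$ times before round $t$. If $(u_s,0)$ is played in round $s$, then $V_s^0\le\omega(u_s)N_s$, and hence

$$
V_{s+1}^0\le2\omega(u_s)N_s.\tag{12}
$$

It follows that $V_t^0\le2N_t$. Since $\omega\ge1/L$, type $0$ has been played at most $2LN_t-1$ times before round $t$. Therefore $t/(k+2L)\le N_t\le1+t/k$. For $t\ge\sqrt n$, this gives

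$$
N_t\le\frac{2t}k,\qquad\beta_t\ge k\log N_t\ge\frac k4\log n.\tag{13}
$$

*IDS observes $x$ only at small predictions.* Let $\bar r\le2r_s$ be the smallest available prediction with $\bar r\ge r_s$. Each prediction $u\ge\bar r$ has estimated gap exactly $u^2$. For $u>\bar r$, concavity of the logarithm, the monotonicity properties of $\omega$, and (2) give

$$
p_sI_s(u,0)\le\frac{\omega(u)}{\omega(\bar r)}\,p_sI_s(\bar r,0)
\le\frac{u^2}{\bar r^2}(2\bar r^2-D_s)<2u^2-D_s.
$$

So (2) is strict for $(u,0)$, and this action is not played. By (11) and $V_{s+1}^0\le2V_s^0$, every action of type $0$ that is played satisfies

$$
u_s^2\le32\beta/V_{s+1}^0.\tag{14}
$$

*The interval stays wide.* Set $A=32e\beta kL$. We claim that for $\sqrt n\le t\le n$,

$$
V_t^0\le\frac{4t}{kL}\log\frac{An}t.\tag{15}
$$

This is clear if $V_t^0\le t/(kL)$. Otherwise $V_t^0>1$, so there is a last round $s<t$ of type $0$, and $V_{s+1}^0=V_t^0$. Then (14) gives $nu_s^2\le32\beta kLn/t$, so that $\omega(u_s)\le\log(An/t)/L$. Now (12) and (13) prove (15).

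Combining Lemma 8 with (11), (13) and (15), and using $k^2L\log n\le\sqrt n$, we obtain

$$
\mathfrak R_n(\mathrm{IDS},\theta^*)
\ge c\,k^2L\log n\sum_{\sqrt n\le t\le n}\frac1{t\log(An/t)}
\ge c\,k^2L\log n\,\log\Big(1+\frac{\log n}{3\log A}\Big).
$$

The last step compares the sum with the integral over $[n^{2/3},n]$. With $y=\log_dn$ we have $\log A\le C\log d\,\log y$. The last logarithm is therefore at least $c\log(2+y)$ once $y$ exceeds a universal constant. Since $k\ge d/3$, Lemma 7 completes the proof. ∎

## 5 Extensions

### 5.1 Other Information Gains

In Example 1, the log-determinant rewards observations of irrelevant coordinates. A better information gain can avoid this loss, but it cannot remove the loss caused by the gap estimates.

**Theorem 9.** *For $d\ge3$ and $n\ge d^C$ there is a finite game with the following property. Replace $I_t$ in IDS by any nonnegative, predictable information gain that is never identically zero. The gain may depend on the game and the horizon. The resulting policy has worst-case regret at least $c\,d\log(n)\,\mathfrak R_n^*$.*

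*Proof.* Modify Example 1 so that every action observes the whole vector $(x,z)$. Playing the prediction nearest to the running mean of the observations of $x$ gives $\mathfrak R_n^*\le C\log n$.

Under any policy, $V_t^0=t$ and $\beta_t\ge(d-1)\log t$. Inequality (11) and Lemma 8 still hold, since Lemma 3 applies to every information gain. The regret at $\theta_0$ is therefore at least

$$
c\sum_{\sqrt n\le t\le n}\frac{d\log t}t\ge c\,d\log^2n.\qquad∎
$$

### 5.2 Relaxed Gaps and Directed Information

Kirschner et al. (2023, Section 5) propose two refinements that preserve their regret bounds. The *relaxed gap estimate* takes an action $\hat a_t$ that is optimal for $\hat\theta_t$, and replaces $\hat\Delta_t(a)$ by

$$
\hat\Delta_t(\hat a_t)+\max_{\theta\in\mathcal E_t}\langle\phi_{\hat a_t}-\phi_a,\theta\rangle.
$$

The *directed information gain* is proportional to $\|M_a(\theta_t^+-\theta_t^-)\|^2$. Here $\theta_t^\pm\in\mathcal E_t$ are chosen to maximize $\langle\phi_b-\phi_{b'},\theta_t^+-\theta_t^-\rangle$, jointly with Pareto optimal actions $b,b'$ that are each optimal somewhere in $\mathcal E_t$. An action is Pareto optimal if it is optimal on a relatively open subset of $\Theta$.

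Neither refinement preserves Theorem 4(a).

**Theorem 10.** *For each $n$ there are finite games with the following properties.*

*(a) In dimension two, $\mathfrak R_n^*\le1$, while IDS with relaxed gaps has worst-case regret at least $cn$.*

*(b) In dimension three, $\mathfrak R_n^*\le C\sqrt n$, while IDS with directed gain has worst-case regret at least $n/4$.*

*Proof.* (a) Let $\theta=(1,x)$ with $x\in[0,1]$, and $\theta_0=(1,0)$. Two actions have rewards $0$ and $1/n-x$, and both observe $x/\sqrt n$. Always playing the first has regret at most one.

Take $x=1$. In every round, the sum of past observations is nonpositive with probability at least $\mathbb P(\mathcal N(0,1)\le-1)$. On this event $\hat\theta_t=\theta_0$, and the relaxed gap of the first action exceeds that of the second by $1/n$. Their information gains are equal. IDS therefore plays the second action, whose gap is $1-1/n$.

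(b) Let $\Theta=\{(1,x,z):|x|+|z|\le1\}$ and $\theta_0=(1,0,0)$. There are three rewards, $z/4$, $-z/4$ and $x-1+1/n$, all Pareto optimal. Each is available in two copies, one observing $x/\sqrt{2n}$ and one observing $z$. A policy that observes $z$ and chooses between the first two rewards by the sign of the running mean has regret at most

$$
1+\frac{|z|}2\sum_{t=0}^{n-1}e^{-tz^2/2}\le C\sqrt n.
$$

As long as $z$ has not been observed, $\mathcal E_t=\Theta$. This is clear for $t=1$. For $t\ge2$, the $V_t$-diameter of $\Theta$ is at most $\sqrt6<1+\sqrt{4\log2}\le\beta_t^{1/2}$.

When $\mathcal E_t=\Theta$, every maximizing pair has $\theta_t^+-\theta_t^-=(0,\pm2,0)$. The copies observing $z$ then have zero gain, while those observing $x$ have positive gain. By Lemma 3 and induction, $z$ is never observed. The actions thus have the same law at $(1,0,1)$ and $(1,0,-1)$. Every action's gaps at these two parameters sum to at least $\frac12$, which proves the claim. ∎

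These games are consistent with the published guarantees for the two refinements, because their alignment constants are of order $n$. The unmodified algorithm has regret $\tilde O(1)$ and $\tilde O(\sqrt n)$ on them, by Theorem 4(a).

## 6 Related Work

IDS is due to Russo and Van Roy (2014), and its frequentist form to Kirschner and Krause (2018). Kirschner et al. (2020, 2023) use it to obtain the linear counterpart of the classification of finite games (Bartók et al., 2014). The 2020 paper also shows that curvature of the action set can improve the rate. We take the algorithm, the confidence bound and the optimality condition from this line of work. Reading $p_t$ as a price is close to the primal-dual view of Kirschner et al. (2021). Hao et al. (2022) construct contextual problems on which Bayesian conditional IDS is suboptimal. We know of no published bound on the competitive ratio of frequentist IDS that is uniform over games.

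The closest general lower bounds relate regret to a one-round trade-off. Lattimore (2022) shows that a version of the generalized information ratio of Lattimore and György (2021) determines the minimax exponent in adversarial partial monitoring. That result assumes finitely many actions and does not control subpolynomial factors. The decision-estimation coefficient gives upper and lower bounds for general model classes (Foster et al., 2021; Foster, Golowich and Han, 2023; Chen et al., 2024), including problems with hidden rewards (Foster, Foster, Golowich and Rakhlin, 2023). The upper bounds there use other algorithms, and the two sides differ through a measure of estimation complexity. The idea that an unfavorable one-round trade-off certifies hardness comes from these papers. For the linear model, Theorem 4 identifies the exact order of the loss of IDS.

Reducing a convex parameter set to one-dimensional subproblems is classical in estimation (Donoho and Liu, 1991). Averaging testing bounds along a line follows Ziv and Zakai (1969). Theorem 5 combines these ideas with a depth-weighted bound that handles adaptive observations and the boundary of the parameter set. The policy in Appendix A uses thresholding in the manner of Hodges' estimator.

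## 7 Conclusion

No policy improves on the worst-case regret of IDS by more than order $d^2\log n\,\log(2+\log_dn)$ in any normalized Gaussian linear partial monitoring game. For $n\ge d^C$, a finite game that depends on the horizon attains this factor. With the same gap estimates, every information gain loses at least order $d\log n$, and we do not know whether some gain achieves this smaller ratio. Other open questions are the competitive ratio of contextual IDS and the corresponding result for finite signal alphabets, where the noise depends on the parameter.

## Appendix A. Proof of Lemma 7

No action is optimal on all of $\Theta$, so $\mathfrak R_n^*>0$ by Lemma 1(a).

For the upper bound we use only actions of type $0$. Predictions in $[0,1]$ are rounded up to the grid. Rounding does not decrease $\omega$ and adds at most $3$ to the total squared error, so we omit it below.

**The Policy.** For each power of two $T\le n$, epoch $T$ consists of rounds $T,\dots,2T-1$, truncated at $n$. The policy uses one prediction per epoch. The rescaled mean of a complete epoch is an estimate $\hat x_T$ that is conditionally Gaussian with mean $x$. Define

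$$
b_T=(nT)^{-1/4},\qquad\lambda_T=1+\tfrac12\log(n/T),
$$

so that $\omega(u)\ge\lambda_T/L$ whenever $u\ge b_T$.

The policy starts with a search, predicting $b_T$ in epoch $T$. The search ends after the first epoch $T=\tau$ with $\hat x_T\ge4\sqrt{L/T}$, if there is one. In epoch $2\tau$ the policy predicts $b_\tau$ again. In each later epoch $T$, it predicts the projection of $\hat x_{T/2}$ onto $[b_\tau,1]$.

**Cost of the Search.** A search epoch costs at most $Tb_T^2+Tx^2$. The first terms sum to $\sum_T\sqrt{T/n}\le C$. The second terms sum to at most $256L$ over epochs with $Tx^2\le128L$.

If $Tx^2>128L$, the threshold in the preceding epoch is below $x/2$, and the estimate there has variance at most $2L/T$. The search then reaches epoch $T$ with probability at most $e^{-Tx^2/(16L)}$. Summing over powers of two,

$$
\sum_TTx^2e^{-Tx^2/(16L)}\le CL.
$$

Epoch $2\tau$ costs at most twice the bound used for epoch $\tau$.

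**Cost after the Search.** In an epoch $T\ge4\tau$, the squared prediction error is at most

$$
2(\hat x_{T/2}-x)^2+2b_\tau^2\,\mathbb 1\{x<b_\tau\}.
$$

Given the history of the search, $\hat x_{T/2}$ has mean squared error at most $2L/(T\lambda_\tau)$. There are at most $\log_2(n/\tau)\le3\lambda_\tau$ such epochs, so the first term contributes at most $12L$.

The second term contributes at most $2\sqrt{n/\tau}\,\mathbb 1\{x<b_\tau\}$. If $x<b_T$, then $x\le2\sqrt{L/T}$. A search estimate in epoch $T$ has variance at most $L/(T\lambda_T)$, and so $\mathbb P(\tau=T)\le e^{-2\lambda_T}\le T/n$. The expected contribution is at most $2\sum_T\sqrt{T/n}\le C$. Altogether, the regret is at most $CL$ at every parameter. ∎
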